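# Four Ninths: The Exact Breakdown Point of Inner Product Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Koyejo and Gupta broke coordinate-wise median and Krum by turning the aggregate away from the true gradient, and asked for defenses against such attacks. We determine how far these attacks can go when the attackers see every stochastic gradient but are not told the true one. For Gaussian noise in high dimension, some rule keeps the expected inner product above a constant times the squared gradient norm, at every gradient norm, if and only if fewer than $4/9$ of the workers are Byzantine. We also find the exact threshold when the attackers compute additional gradients. The same threshold governs whole training runs on low-rank objectives, as the dimension tends to infinity.

## 1 INTRODUCTION

In distributed stochastic gradient descent (SGD), a server aggregates gradients from $m$ workers, of which $q$ may be Byzantine. Xie et al. (2019) observed that an aggregate close to the true gradient $g$ can still have a negative inner product with $g$. They proposed a nonnegative expected inner product as the definition of tolerance. They then showed that the median violates it when $m-2q=1$, and that Krum does when $m-2q=3$.

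The attack they implemented sends a negative multiple of the mean of the correct gradients. It requires spying on the other workers, but no knowledge of $g$. This distinction matters when $g$ is small compared with the noise, because the attackers are then also unsure which way is downhill.

We ask what the best attack of this kind achieves against the best rule. Suppose the attackers see the $m-q$ correct gradients and $K$ further ones that the server never receives. Ordinary Byzantine workers have $K=q$, since each holds the gradient it should have sent. The critical budget turns out to be

$$
K^*=\begin{cases}(m-q)^2/q, & q\le m/3,\\ 4(m-2q), & m/3\le q<m/2.\end{cases}\tag{1}
$$

In particular, $q<K^*$ exactly when $q<4m/9$. Our contributions are:

- For $K<K^*$ and dimension at least a polynomial in $m$, we construct a rule with expected inner product at least $c\|g\|^2$ at every gradient norm (Theorem 1).
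- For $K\ge K^*$, we give one attack that denies this guarantee to every rule, in every dimension (Theorem 2).
- We extend both results to training runs in which both sides have memory and the Byzantine identities change (Theorems 3 and 4).

## 2 RELATED WORK

Most guarantees for robust aggregation bound a distance. Examples include those for Krum (Blanchard et al., 2017) and the median (Yin et al., 2018), and the later bounds of Allouah et al. (2023) and Bareilles et al. (2026). They certify descent only while $\|g\|$ exceeds the error bound. Bernstein et al. (2019) need no such condition for majority vote, but their attackers only rescale their own gradients blindly. Our model allows arbitrary functions of all the sampled gradients, including the attacks implemented by Xie et al. (2019) and Baruch et al. (2019).

History restores convergence when identities are fixed (Alistarh et al., 2018; Karimireddy et al., 2021) or change rarely (Dorfman et al., 2024). Karimireddy et al. also rule out convergence under freely changing identities, using attacks tailored to the true gradient distribution. We know of no earlier threshold in terms of the attackers' information.

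Several tools are borrowed. Canonne et al. (2023) use inner products between samples, and second-moment lower bounds, for robust mean testing. The rounding in Lemma 1 builds on a familiar fact about fractional stable sets: the vertices of weight above $1/2$ form a stable set (see Nemhauser and Trotter, 1975). Section 6 uses Gaussian conditioning in the manner of Bolthausen (2014). Its setting is one where attack-free SGD has dimension-independent rates (Song et al., 2021).

## 3 PRELIMINARIES

### 3.1 STOCHASTIC GRADIENTS

The server updates $x^{t+1}=x^t-\gamma A$, where $A$ aggregates the messages $\tilde v_1,\dots,\tilde v_m\in\mathbb R^d$. A *sample* is a stochastic gradient with law $\mathcal N(g,\sigma^2I_d)$, where $\sigma>0$ is known. We assume $1\le q<m/2$.

| Notation | Description |
|---|---|
| $h=m-q$ | Number of correct messages |
| $N=h+K$ | Number of samples seen by the attackers |
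| $N^*=h+K^*$ | Critical value of $N$ |
| $b=\min\{q,m-2q\}$, $\lambda=\max\{2,h/q\}$ | Parameters of the attack and the defense |

Checking the two cases of (1) gives

$$
K^*=\lambda^2b=2\lambda h-\lambda^2q,\qquad h-(q-b)=\lambda b.\tag{2}
$$

### 3.2 THREAT MODEL

**Definition 1 (Attack with budget $K$).** The gradient $g$ is uniform on the sphere of radius $r$. Given $g$, independent samples $w_1,\dots,w_N$ are drawn. The attackers see all the samples and know $r$, $\sigma$ and the rule. They deliver $h$ of the samples and $q$ arbitrary vectors, in any order.

The random direction expresses that the attackers learn about it only through samples. For $K=q$, they inspect $m$ correct gradients and replace any $q$ of them.

The rule $A=0$ always has a nonnegative inner product with $g$. We therefore use the quantitative form of the requirement, which also appears in Blanchard et al. (2017).

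**Definition 2 (Strict tolerance).** A rule is *strictly tolerant at budget $K$* if there is $c>0$ such that, for every $r\ge0$ and every attack with budget $K$,

$$
\mathbb E\|A\|^2<\infty\qquad\text{and}\qquad \mathbb E\langle g,A\rangle\ge c\,r^2 .
$$

## 4 DEFENSE TECHNIQUES

Everything the attackers know about $g$ is contained in the mean of their $N$ samples. The server cannot compute this mean. Our rule finds a direction that agrees with all of its plausible values.

### 4.1 THE WITNESS RULE

**Definition 3 (`Witness`).** Put

$$
\hat v_i=\frac{\tilde v_i}{\sigma\sqrt d},\qquad s=\max\{0,\operatorname{median}_i\|\hat v_i\|^2-1\},\qquad \beta=\sqrt{s+1/m},\qquad \eta=d^{-1/4}.
$$

A set $I\subseteq[m]$ is a *clique* if

$$
\big|\langle\hat v_i,\hat v_j\rangle-s-\mathbf 1\{i=j\}\big|\le\eta(1+s)/m\quad\text{for all }i,j\in I.
$$

A vector $y$ is a *witness* if $\langle y,\hat v_i\rangle\ge1$ for all $i$ in some clique of size $h$. Let $a$ be the least-norm maximizer, over the unit ball, of

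$$
H(a)=\inf_{y\text{ a witness}}\Big(\|y\|^2+\frac{2\lambda}{\beta}\langle y,a\rangle\Big).
$$

If there is no witness, let $a=0$. The output is $A=\sigma\sqrt d\,\beta a$.

When a witness exists, $H$ is finite and concave, so $a$ is well defined. Adding a vector orthogonal to all messages preserves being a witness. Hence any component of $a$ orthogonal to the messages would lower $H$, and $a$ lies in their span. The rule does not use $K$.

### 4.2 A BOUND FOR ARBITRARY MESSAGES

The first lemma is the source of the threshold.

**Lemma 1.** Let $S\subseteq[m]$ and $Y\in\mathbb R^m$ be jointly distributed with finite support, with $|S|=h$ and $Y_i\ge1$ for $i\in S$. Call a set *linked* if any two of its elements, possibly equal, lie together in $S$ with positive probability. There is a random linked set $I$ whose marginals $\rho_i=\Pr(i\in I)$ satisfy

$$
\sum_i\rho_i\big(\mathbb EY_i^2+2\lambda|\mathbb EY_i|\big)\ \ge\ \max\Big\{N^*,\ \sum_i\rho_i+h-q\Big\}.
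$$

*Proof.* Write $p_i=\Pr(i\in S)$ and $M_i=\mathbb EY_i^2+2\lambda|\mathbb EY_i|$. For $0\le\mu\le\lambda$, the quantity $Y_i^2+2\mu Y_i$ is at least $1+2\mu$ when $i\in S$, and at least $-\mu^2$ always. Therefore

$$
M_i\ge\psi_\mu(p_i),\qquad\psi_\mu(p):=(1+2\mu)p-\mu^2(1-p).\tag{3}
$$

Draw a copy $S'$ of $S$ and an independent $t$ uniform on $[1/2,7/12]$. Set

$$
I=\{i:p_i>t\}\cup\{i\in S':p_i\ge1-t\}.
$$

Any two elements of $I$ either both lie in $S'$ or satisfy $p_i+p_j>1$. So $I$ is linked.

Fix $i$, drop the index, and write $p=1/2+z$. Then

$$
\rho=\begin{cases}0,&p\le5/12,\\ \tfrac12+7z-12z|z|,&5/12\le p\le7/12,\\ 1,&p\ge7/12.\end{cases}
$$

We claim that

$$
\rho M\ge\psi_\lambda(p)\qquad\text{and}\qquad\rho(M-1)\ge2p-1.\tag{4}
$$

**Case 1: $p\ge7/12$.** Here $\rho=1$. The first claim is (3) with $\mu=\lambda$. Taking $\mu=1$ gives $M-1\ge4p-2\ge2p-1$.

**Case 2: $p<7/12$.** The concave function $\mu\mapsto\psi_\mu(p)$ is maximized at $\mu=p/(1-p)<2\le\lambda$. Thus

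$$
M\ge\frac p{1-p},\qquad \psi_\lambda(p)\le\psi_2(p)=9p-4.
$$

If $p\le5/12$, then $9p-4<0$ and the first claim holds. Otherwise it follows from

$$
\frac{(9p-4)(1-p)}p=\frac12+7z-\frac{32z^2}{1+2z}\le\frac12+7z-12z^2\le\rho .
$$

For the second claim, use $M-1\ge(2p-1)/(1-p)$. We have $\rho\ge1-p$ when $p\ge1/2$, and $\rho\le1-p$ when $p\le1/2$. In both cases $\rho(2p-1)/(1-p)\ge 2p-1$.

Finally, sum (4) over $i$, using $\sum_ip_i=h$. The right sides sum to $h+2\lambda h-\lambda^2q=N^*$ and to $h-q$. ∎

**Lemma 2.** For arbitrary vectors $\hat v_i$ and any value $s\ge0$ in Definition 3, every witness $y$ satisfies

$$
\|y\|^2+\frac{2\lambda}\beta\langle y,a\rangle\ge\frac B{1+\eta},\qquad B:=\Big(\frac1{N^*}+\frac{sm}{2h}\Big)^{-1}.
$$

*Proof.* By the minimax theorem, the maximum of $H$ over the unit ball is the infimum of

$$
\mathbb E\|y\|^2+\frac{2\lambda}\beta\|\mathbb Ey\|\tag{5}
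$$

over finitely supported distributions on witnesses. Fix such a distribution. Let $S$ be a clique certifying $y$, put $Y_i=\langle y,\hat v_i\rangle$, and apply Lemma 1. Linked sets are cliques.

The Gram matrix of a nonempty clique $I$ has norm at most

$$
1+s|I|+\eta(1+s)\le(1+\eta)(1+s|I|).
$$

Put $R=\sum_i\rho_i\le m$ and $C=(1+\eta)(1+sR)$. Averaging over $I$ gives $\sum_i\rho_i\langle u,\hat v_i\rangle^2\le C\|u\|^2$ for every vector $u$. Consequently

$$
\sum_i\rho_i\,\mathbb EY_i^2\le C\,\mathbb E\|y\|^2,\qquad
\sum_i\rho_i|\mathbb EY_i|\le\sqrt{RC}\,\|\mathbb Ey\|\le\frac C\beta\|\mathbb Ey\|.
$$

The last step uses $R/(1+sR)\le m/(1+sm)=\beta^{-2}$. By Lemma 1, (5) is at least $\max\{N^*,R+h-q\}/C$. To finish, note that

$$
\frac{1+sR}{\max\{N^*,R+h-q\}}\le\frac1{N^*}+\frac{sR}{R+h-q}\le\frac1{N^*}+\frac{sm}{2h}.\qquad∎
$$

### 4.3 TOLERANCE

**Theorem 1.** Let $K<K^*$ and $\Delta=1-\max\{N/N^*,\,m/(2h)\}>0$. There is a polynomial $d_0$ such that, for $d\ge d_0(m)$, every $r\ge0$ and every attack with budget $K$, `Witness` satisfies

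$$
\mathbb E\langle g,A\rangle\ge\frac{\Delta}{6\lambda}\,r^2,\qquad \mathbb E\|A\|^2\le2\Big(r^2+\frac{\sigma^2d}m\Big).
$$

*Proof.* Rescale so that $\sigma^2d=1$. The quantities $N^*$, $\lambda$ and $1/\Delta$ are polynomially bounded in $m$, since $K^*-K\ge1/q$. In this proof, $O(\cdot)$ hides polynomial factors in $m$, and $o(1)$ means $O(d^{-1/4})$. All bounds are uniform in $r$ and in the attack.

*Agreement with the attackers' mean.* Let $\bar w=\frac1N\sum_iw_i$. Let $\mathcal E$ be the event that

$$
\big|\langle w_i,w_j\rangle-r^2-\mathbf 1\{i=j\}\big|\le d^{-1/3}(1+r^2)\quad\text{for all }i,j\le N.
$$

Gaussian and Bernstein tail bounds give $\Pr(\mathcal E^c)=O(e^{-c_0d^{1/3}})$ for an absolute $c_0>0$.

Since $h>m/2$, the median squared norm lies between the squared norms of two samples. On $\mathcal E$ we therefore have $|s-r^2|\le d^{-1/3}(1+r^2)$, and the delivered samples form a clique. Moreover, $\|\bar w\|^2$ and every $\langle\bar w,w_i\rangle$ equal $(1+o(1))(s+1/N)$. Hence

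$$
y=\frac{\bar w}{\min_i\langle\bar w,w_i\rangle}=(1+o(1))\frac{\bar w}{\|\bar w\|^2}
$$

is a witness. The definition of $\Delta$ gives $1/B\le(1-\Delta)(s+1/N)$, so $\|y\|^2\le(1-\Delta+o(1))B$. Lemma 2 now yields

$$
\langle y,A\rangle\ge(\Delta-o(1))\frac{\beta^2B}{2\lambda}.
$$

Since $\beta^2B\ge(s+1/m)/(s+1/h)\ge1/2$, we obtain

$$
\langle\bar w,A\rangle\ge\frac\Delta{5\lambda}\|\bar w\|^2\quad\text{on }\mathcal E.\tag{6}
$$

*Passing to the true gradient.* Let $\hat g=\mathbb E[g\mid w_1,\dots,w_N]$. The posterior density of $g$ on the sphere is proportional to $\exp(Nd\langle g,\bar w\rangle)$. So $\hat g$ is a nonnegative multiple of $\bar w$.

The cosine $z$ between $g$ and $\bar w$ has posterior density proportional to $(1-z^2)^{(d-3)/2}e^{\kappa z}$, where $\kappa=Ndr\|\bar w\|$. Integration by parts under this density gives $(d-1)\mathbb Ez=\kappa\,\mathbb E(1-z^2)\le\kappa$. Thus

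$$
\|\hat g\|\le\min\{r,\ 2Nr^2\|\bar w\|\}.
$$

Put $W=1+\max_i\|w_i\|$. Then $\|A\|\le\beta\le W$ and $\|\bar w\|\le W$ always, and $\mathbb EW^4=O((1+r)^4)$. Treating $r\le1$ and $r\ge1$ separately shows that $\|\hat g\|W$ has $L^2$ norm $O(r^2)$.

Given the samples, $A$ is independent of $g$. Using (6),

$$
\begin{aligned}
\mathbb E\langle g,A\rangle=\mathbb E\langle\hat g,A\rangle
&\ge\frac\Delta{5\lambda}\mathbb E\langle\hat g,\bar w\rangle-2\,\mathbb E\big[\|\hat g\|W\mathbf 1_{\mathcal E^c}\big]\\
&\ge\frac\Delta{5\lambda}r^2-O(r^2)\sqrt{\Pr(\mathcal E^c)}.
\end{aligned}
$$

This proves the first bound. The second follows from

$$
\mathbb E\beta^2\le r^2+1/m+d^{-1/3}(1+r^2)+\mathbb E[W^2\mathbf 1_{\mathcal E^c}].\qquad∎
$$

**Remark 1.** The second moment is at most twice that of averaging without attackers. `Witness` also commutes with rotations. Against an attack that does too, such as sending $-\epsilon$ times the correct mean, Theorem 1 therefore holds for every fixed $g$. That attack has $K=0$, so it is defeated for every $q<m/2$.

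## 5 ATTACK TECHNIQUES

### 5.1 AN ATTACK ON EVERY RULE

Suppose $K\ge K^*$. Group the first $2(q-b)$ workers into pairs, and corrupt one member of each pair by a fair coin. By (2), there remain $(\lambda+1)b$ unpaired workers. Corrupt a uniformly random set of $b$ of them.

- Each paired attacker sends the negative of its partner's gradient.
- The $j$th unpaired attacker sends $-\lambda\bar u+\nu_j$, where $\bar u$ is the mean of the $K$ undelivered samples. The noise $(\nu_j)_{j\le b}$ is independent of the samples, centered and Gaussian, with covariance $\sigma^2(I_b-\frac{\lambda^2}K\mathbf 1\mathbf 1^\top)\otimes I_d$.

This covariance is positive semidefinite precisely when $K\ge\lambda^2b=K^*$. Given $g$, the unpaired attackers' messages are independent with law $\mathcal N(-\lambda g,\sigma^2I)$.

**Theorem 2.** Let $K\ge K^*$ and $d\ge1$. Write $\mathbb E_0$ for expectation under this attack at $g=0$. Every rule with $\mathbb E_0\|A\|^2<\infty$ satisfies

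$$
|\mathbb E\langle g,A\rangle|\le\frac{(N^*)^{3/2}\,r^4}{\sigma^3d}\sqrt{\mathbb E_0\|A\|^2}\qquad\text{whenever } N^*r^2\le\sigma^2\sqrt d .
$$

In particular, no rule is strictly tolerant at budget $K$.

*Proof.* The server's input is determined by the *free messages*: the first message of each pair, and all unpaired messages. Given $g$ and the corrupted set, these are independent with laws $\mathcal N(\omega_ig,\sigma^2I)$.

For a pair, $\omega_i$ is a fair sign. Among the unpaired messages, $\lambda b$ multipliers equal $1$ and $b$ equal $-\lambda$, in random order. Therefore

$$
\mathbb E\omega=0,\qquad\|\omega\|^2=h+\lambda^2b=N^*.\tag{7}
$$

Let $\Lambda_{g,\omega}$ be the likelihood ratio of the free messages against $g=0$. Put $\Psi=\mathbb E_{g,\omega}[g\Lambda_{g,\omega}]$, so that $\mathbb E\langle g,A\rangle=\mathbb E_0\langle\Psi,A\rangle$.

Take an independent copy $(g',\omega')$, and set $X=\langle g,g'\rangle$ and $D=\langle\omega,\omega'\rangle/\sigma^2$. These are independent, and $X$ is symmetric. Gaussian integration gives

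$$
\mathbb E_0\|\Psi\|^2=\mathbb E[Xe^{DX}]=\sum_{j\ge1}\frac{\mathbb E[D^{2j-1}]\ \mathbb E[X^{2j}]}{(2j-1)!}.
$$

By (7), the first term vanishes and $|D|\le D_0:=N^*/\sigma^2$. The moments of the sphere satisfy $\mathbb EX^{2j}\le(2j-1)!!\,(r^4/d)^j$. In the stated range of $r$, it follows that

$$
\mathbb E_0\|\Psi\|^2\le\frac{D_0r^4}d\Big(e^{D_0^2r^4/(2d)}-1\Big)\le\frac{D_0^3r^8}{d^2}.
$$

Cauchy–Schwarz completes the proof. ∎

**Corollary 1.** For $d\ge d_0(m)$, a strictly tolerant rule exists if and only if $K<K^*$. For $K=q$, this is the condition $q<4m/9$.

**Remark 2.** If $K>K^*$, the attackers can also reverse the sign. Let the unpaired attackers use a multiplier $-\lambda'$, where $|\lambda'|\le\sqrt{K/b}$. Expanding $\Lambda_{g,\omega}$ to first order in $L^2$ gives

$$
\lim_{r\to0}\frac{\mathbb E\langle g,A\rangle}{r^2}=\frac{\lambda-\lambda'}{\lambda+1}\cdot\frac1{\sigma^2d}\sum_{i\text{ unpaired}}\mathbb E_0\langle\tilde v_i,A\rangle .
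$$

The value $\lambda'=-1$ corresponds to correct behavior by these attackers. If the limit is positive there, it is negative for $\lambda'>\lambda$.

#### 5.1.1 Toy Example

Take $m=9$ and $q=K=4$. The correct workers send $w_1,\dots,w_5$. The attackers send

$$
-w_1,\quad-w_2,\quad-w_3,\quad-\tfrac12(w_6+w_7+w_8+w_9).
$$

The three unpaired messages have identical covariance and means $g$, $g$ and $-2g$. When $g$ is small, the server can neither tell them apart nor orient the pairs. Its first-order response to $g$ is zero.

### 5.2 COORDINATE-WISE MEDIAN

For comparison, the median fails far below the threshold.

**Proposition 1.** Let $m$ be odd and $q>(h+1)/\sqrt h$. An attack with $K=0$ makes $\mathbb E\langle g,A\rangle<0$ for the coordinate-wise median, for all sufficiently small $r>0$.

*Proof.* In each coordinate, place the Byzantine values beyond all correct ones, on the side opposite to the sign of the correct mean $\bar w$. Gaussian residuals are independent of $\bar w$. Given $g$, the expected output in coordinate $l$ is therefore

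$$
g_l-\sigma\mu\,\mathbb E\operatorname{sign}(\bar w_l)=\big(1-\mu\sqrt{2h/\pi}\big)g_l+O(|g_l|^3).
$$

Here $\mu=\mathbb E\Phi^{-1}(U)$, where $\Phi$ is the normal distribution function and $U$ is the $\frac{m+1}2$th smallest of $h$ uniform variables.

For $p>1/2$, the density of $U$ at $p$ is at least its density at $1-p$, and $\Phi^{-1}(p)\ge\sqrt{2\pi}(p-\frac12)$. Hence

$$
\mu\ge\sqrt{2\pi}\,\big(\mathbb EU-\tfrac12\big)=\frac{\sqrt{2\pi}\,q}{2(h+1)}.
$$

The coefficient of $g_l$ is thus at most $1-q\sqrt h/(h+1)<0$. ∎

## 6 CASE STUDY

During training, attackers can reuse old gradients and save their private samples for later. We show that on low-rank objectives this leaves the threshold unchanged.

### 6.1 OBJECTIVES AND ATTACKERS

Let $F(x)=f(\Theta^\top x)$, where $f:\mathbb R^k\to[0,\infty)$ is Lipschitz and $L$-smooth. The matrix $\Theta\in\mathbb R^{d\times k}$ has independent $\mathcal N(0,1/d)$ entries and is hidden from both sides. Write $\phi_t=\nabla f(\Theta^\top x^t)$, so that $\nabla F(x^t)=\Theta\phi_t$.

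Each of $T$ iterations draws $N$ fresh samples at the broadcast point $x^t$. The attackers know $f$, all samples so far, and the server's state. They deliver $h$ of the new samples and $q$ arbitrary vectors, in any order.

In this section, asymptotic notation refers to $d\to\infty$ with all other parameters fixed. It is uniform over the strategies of both sides.

**Lemma 3.** Suppose that in iteration $t$ an observer sees $\Theta^\top e_t$, and then independent vectors $o_{t,i}\sim\mathcal N(\omega_{t,i}\Theta\phi_t,\sigma^2I)$. Assume that $e_t$, $\phi_t$ and $\omega_t$ are determined by preceding observations and observed independent coins, and that $\|\omega_t\|^2=n$. Put

$$
\xi_t=\sum_i\omega_{t,i}o_{t,i},\qquad Q_t=\sigma^2dI_k+n\sum_{\tau\le t}\phi_\tau\phi_\tau^\top.
$$

After iteration $t$, for orthonormal vectors $v$ perpendicular to $e_1,\dots,e_t$, the projections $\Theta^\top v$ are conditionally independent, with laws

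$$
\mathcal N\Big(Q_t^{-1}\sum_{\tau\le t}\langle\xi_\tau,v\rangle\phi_\tau,\ \sigma^2Q_t^{-1}\Big).
$$

*Proof.* On the affine space fixed by the revealed projections, the log posterior density is, up to a constant,

$$
\sigma^{-2}\Big(\sum_{\tau\le t}\langle\xi_\tau,\Theta\phi_\tau\rangle-\tfrac12\operatorname{tr}(\Theta Q_t\Theta^\top)\Big).
$$

In an orthonormal basis adapted to $\operatorname{span}(e_1,\dots,e_t)$, this separates over the rows of $\Theta$. Complete the square in each row. ∎

### 6.2 BELOW THE THRESHOLD

Start at $x^1=0$. In each iteration, the server projects the new messages onto the orthogonal complement of all earlier messages. It applies `Witness` to them with $s=0$, obtaining $A_t=\sigma\sqrt{d/m}\,a_t$.

**Theorem 3.** Let $K<K^*$, $c=(K^*-K)/(2\lambda m)$ and $0<\gamma\le cm/(LN)$. Under every attack,

$$
\mathbb EF(x^{T+1})\le F(0)-\frac{c\gamma}2\sum_{t=1}^T\mathbb E\|\nabla F(x^t)\|^2+\frac{L\gamma^2k\sigma^2T}{2m}+o(1).
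$$

*Proof.* Let $V_t$ be the span of the projected messages of iteration $t$, and $P_t$ the projection onto it. These spaces are mutually orthogonal. We have $a_t\in V_t$, so $A_t$ is perpendicular to $x^1,\dots,x^t$.

Apply Lemma 3 to all $N$ samples, with $e_t=x^t$ and all multipliers equal to $1$. Put

$$
Z_t=\frac1{\sigma\sqrt d}\sum_{\tau\le t}\xi_\tau\phi_\tau^\top .
$$

The conditional mean of $\Theta^\top A_t$ is $(I+O(1/d))Z_t^\top a_t/\sqrt m$. Its conditional covariance is at most $(\sigma^2/m)I_k$.

Divide all samples by $\sigma\sqrt d$. With probability $1-o(1)$, two properties hold:

- The Gram matrix of all $NT$ samples is entrywise within $d^{-1/3}$ of the identity.
- Each sample of iteration $t$ has a projection of norm at most $d^{-1/3}$ onto $V_1\oplus\dots\oplus V_{t-1}$.

Indeed, $\|\Theta\phi_t\|=O(1)$ with high probability, the noise is fresh, and these subspaces have dimension at most $mT$. The $Z_t$ have bounded moments, so the complementary event contributes $o(1)$ to the expectations below.

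Assume both properties. Then $P_tZ_t=P_tZ_T+o(1)$, and orthogonality gives

$$
\sum_t\|P_tZ_t\|_F^2\le\|Z_T\|_F^2+o(1)=N\sum_t\|\phi_t\|^2+o(1).\tag{8}
$$

The projected correct messages of iteration $t$ form a clique. After rescaling, each has inner product $\|\phi_t\|^2+O(d^{-1/3})$ with $P_tZ_t\phi_t$. If $\|\phi_t\|\ge d^{-1/20}$, there is thus a witness of the form $(1+o(1))P_tZ_t\phi_t/\|\phi_t\|^2$. Lemma 2, with $B=N^*$ and $\beta=1/\sqrt m$, gives

$$
2\lambda\sqrt m\;a_t^\top Z_t\phi_t\ge N^*\|\phi_t\|^2-\|P_tZ_t\|_F^2-o(1).
$$

This also holds for smaller $\phi_t$, since the left side and $N^*\|\phi_t\|^2$ are then $o(1)$. Summing and using (8),

$$
\sum_t\frac{a_t^\top Z_t\phi_t}{\sqrt m}\ge c\sum_t\|\phi_t\|^2-o(1).
$$

Since $a_t\in V_t$ and $\|a_t\|\le1$, (8) also gives $\sum_t\|Z_t^\top a_t\|^2\le N\sum_t\|\phi_t\|^2+o(1)$. Insert these bounds into the expected sum of the smoothness inequalities

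$$
F(x^{t+1})\le F(x^t)-\gamma\langle\phi_t,\Theta^\top A_t\rangle+\frac{L\gamma^2}2\|\Theta^\top A_t\|^2 .
$$

The coefficient of $-\sum_t\mathbb E\|\phi_t\|^2$ is $\gamma c-L\gamma^2N/(2m)\ge c\gamma/2$. Finally, $\mathbb E\|\nabla F(x^t)\|^2=\mathbb E\|\phi_t\|^2+o(1)$, because $\Theta^\top\Theta\to I_k$ in $L^1$. ∎

**Remark 3.** Apart from the factor $c$, this is the usual descent inequality for attack-free SGD. Optimizing $\gamma$ gives the usual leading term, proportional to $\sigma\sqrt{k/(mT)}$, for the average squared gradient norm.

### 6.3 AT AND ABOVE THE THRESHOLD

**Theorem 4.** Let $K\ge K^*$ and $k=1$, and let $f$ be convex. Repeat the attack of Section 5.1 with fresh coins in each iteration. For every server algorithm, with arbitrary memory, queries and output $x^{T+1}$,

$$
\mathbb EF(x^{T+1})\ge F(0)-o(1).
$$

*Proof.* Fix the server's coins and write $\theta=\Theta$. Let $o_t$ be the free messages of iteration $t$, and $\omega_t$ their multipliers. Choose orthonormal $e_1,\dots,e_{T+1}$ such that $x^t\in\operatorname{span}(e_1,\dots,e_t)$ and $e_t$ depends only on $o_1,\dots,o_{t-1}$. Lemma 3 applies with $n=N^*$. Define $\zeta_t$ by

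$$
\langle\theta,e_t\rangle=\frac{\zeta_t}{\sqrt d}+\frac1{\sigma^2d}\sum_{\tau<t}\phi_\tau\langle\xi_\tau,e_t\rangle.\tag{9}
$$

Let $\mathbb P$ be the law of $(\zeta,\omega,o)$. Let $\mathbb Q$ make these three independent, with standard Gaussian $\zeta$, the same law for $\omega$, and independent $\mathcal N(0,\sigma^2I)$ messages. We compare the two laws one step at a time.

Under $\mathbb P$, given the past, $\zeta_t$ is Gaussian with variance $1-O(1/d)$. Its conditional mean has expected square $O(d^{-2})$.

Just before $o_t$ is drawn, $\theta$ has a Gaussian posterior $\mathcal N(\hat\theta,\Sigma)$ with $\Sigma\preceq I/d$ and $\operatorname{tr}\Sigma=1-O(1/d)$. Hence $\mathbb E\|\hat\theta\|^2=1-\mathbb E\operatorname{tr}\Sigma=O(1/d)$ and $\|\Sigma\|_F^2\le1/d$. The conditional law of $o_t$ is

$$
\mathcal N\big(\phi_t\,\omega_t\otimes\hat\theta,\ \ \sigma^2I+\phi_t^2\,\omega_t\omega_t^\top\otimes\Sigma\big).
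$$

For $C\succeq-I/2$, the divergence of $\mathcal N(\mu,I+C)$ from $\mathcal N(0,I)$ is at most $\|\mu\|^2+\|C\|_F^2$. The chain rule therefore gives $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(1/d)$.

Recursively, (9) expresses $\alpha=\langle\theta,x^{T+1}\rangle$ as a function of $(\zeta,\omega,o)$. Under $\mathbb Q$, condition on $o$ and on the unordered pair $\{\zeta,-\zeta\}$. There remain at most $J=2^{mT+1}$ equally likely outcomes.

The variable $\phi_\tau$ does not depend on $\omega_\tau$, while $\xi_\tau$ is linear in $\omega_\tau$. By (7) and the symmetry of $\zeta$, every term of (9) has conditional mean zero. So does $\alpha$.

By Jensen's inequality, the conditional mean of $f(\alpha)$ is at least $f(0)$. The same holds for $\min\{f(\alpha),Jf(0)\}$, because $f\ge0$ and any outcome reaching the cap alone contributes at least $f(0)$. Pinsker's inequality transfers this bounded expectation from $\mathbb Q$ to $\mathbb P$ with error $o(1)$. ∎

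### 6.4 DISCUSSION

Xie et al. (2019) ran their experiments with 25 workers, using 11 attackers against Krum and 12 against the median. In our model these choices fall on opposite sides of $4/9$. With 11 attackers, $K^*=12$, so their own gradients are one short of defeating `Witness`. With 12 attackers, $K^*=4$, and no rule is strictly tolerant. By Proposition 1, five attackers already defeat the median.

The lower bounds extend to any noise class that contains isotropic Gaussians. The upper bounds assume such noise, known $\sigma$ and large dimension, and we have not optimized $d_0$. They do not cover attackers who are told $g$, since those can simulate any budget. A direct implementation of `Witness` examines $\binom mq$ sets. Theorems 3 and 4 are limits at a fixed horizon.

## 7 CONCLUSION

For attackers who learn the gradient from samples, inner product manipulation denies strict tolerance to every rule exactly from the budget $K^*$ onward, in high dimension. Attackers who hold only the gradients they replace need $4/9$ of the workers. We leave open the threshold in low dimension and under unknown noise covariance.
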